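# The Encoding Floor of Darcy Flow: Sharp Rates for Discontinuous Permeabilities and Optimal Conservative Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operator network cannot separate inputs that share a code, so its error is bounded below by an encoding floor. We determine the decay exponent of this floor for planar Darcy flow with discontinuous permeability tensors. For tensors of bounded variation with eigenvalues in $[1/K,K]$, the worst-case $L^2$ pressure error obtainable from $q$ numbers has exponent $\frac1{2K}$ for grid and Fourier encoders and $\min\{\frac1{2K}+\frac14,\frac1K\}$ for the best linear encoder. A linear encoder followed by one exactly conservative correction layer reaches $\frac1K$. No architecture built from pointwise maps and $q$ integrals does better, whatever its depth. Thus correction improves on the exponent of every linear encoder precisely when the contrast $K^2$ is below four. We also treat fractal interfaces, and we determine the exponents for scalar permeabilities within a factor $4/\pi$.

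## 1. Introduction

Many operator networks see their input through finitely many numbers. DeepONets [21] and PCA-Nets [4] apply a linear encoder once, and Fourier neural operators [20] extract finitely many Fourier coefficients in each layer. In their analysis of deterministic operator networks (DetONets), Lee and Lee [18] single out the resulting *encoding floor*, and the encoding error dominates in their experiments with wide networks. For Darcy flow they bound the floor through the $L^\infty$ approximation of $\log\kappa$, which gives no convergence when interfaces have unknown positions. They also add a conservation layer, based on [16], that reads the true permeability. They leave open whether such corrected architectures remain subject to the floor.

Known rates for elliptic solution operators rest mainly on smoothness or holomorphy in $L^\infty$ [12, 17, 25], and the information complexity of problems with smooth coefficients is classical [26]. For discontinuous coefficients, the closest work is that of Bonito, DeVore, and Nochetto [5], who replace $L^\infty$ stability by $L^m$ stability using the gradient estimate of Meyers [22]. In the plane the sharp range of that estimate is known [1, 2, 19]. Without regularity, finite elements can converge arbitrarily slowly [3]. Residual corrections are known to improve a given approximation [6, 24]. To our knowledge, these works identify neither the best encoder for discontinuous media nor a gain from correction over all linear encoders.

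We answer both questions for permeability tensors in the plane.

- *Sharp floors.* We find the exponents for local, Fourier, and general linear encoders. Grid and Fourier encoders are never optimal, and for bounded variation they lose up to half of the exponent.
- *Optimal correction.* A compressed encoder followed by one layer gives an exactly conservative flux and the best possible exponent. The layer beats all linear encoders below an explicit contrast threshold, and only there.
- *A limit imposed by the contrast.* For bounded variation, accuracy $\varepsilon$ requires $\varepsilon^{-K+o(1)}$ integrals. This applies to Fourier neural operators of any depth and to adaptive Galerkin methods. For linear encoders, the exponent is of order $1/K$ even in mean square under one fixed input distribution.

Section 2 states the rates. Sections 3 and 4 prove the upper and lower bounds.

We abbreviate $L^t$ norms by $\|\cdot\|_t$ and the $L^2$ inner product by $(\cdot,\cdot)$. Constants in $\lesssim$ and $\simeq$ may depend on the input class and on parameters declared fixed. They never depend on $q$, the encoder, or the individual input.

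## 2. Encoders and their floors

We specify the flow problem and the ways of reading its coefficient, and then state the main theorem.

### 2.1. Darcy flow with discontinuous permeability

Let $\Omega=(0,1)^2$. With the boundary conditions used in the experiments of [18], the pressure $p=p(\kappa)$ solves

$$
-\nabla\cdot(\kappa\nabla p)=0,\qquad p|_{x_1=0}=1,\qquad p|_{x_1=1}=0,\qquad \kappa\nabla p\cdot n|_{x_2\in\{0,1\}}=0 .
$$

The flux is $\mathbf u=-\kappa\nabla p$. The space $H^1_D$ consists of the $H^1(\Omega)$ functions vanishing on $x_1\in\{0,1\}$.

Fix $K>1$, $0<s\le1$, and $\Lambda>0$. The inputs are the symmetric matrix fields in

$$
\mathcal U:=\{\kappa:\ K^{-1}I\le\kappa\le KI,\ [\kappa]_s\le\Lambda\},\qquad
[b]_s:=\sup_{y\ne0}|y|^{-s}\int_{\Omega\cap(\Omega-y)}|b(x+y)-b(x)|\,dx .
$$

For $s=1$, the seminorm is equivalent to the total variation $\mathrm{TV}$. Smaller $s$ allows interfaces of dimension $2-s$. The set $\mathcal U$ is convex and compact in $L^1$. We will use $[b]_s\lesssim\mathrm{TV}(b)$ and the implication

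$$
\|b\|_1\lesssim A,\quad \mathrm{TV}(b)\lesssim A/\ell\qquad\Longrightarrow\qquad[b]_s\lesssim A\ell^{-s},
\tag{2.1}
$$

which follows from $\min\{1,|y|/\ell\}\le(|y|/\ell)^s$.

### 2.2. Encoders and corrected architectures

Following [18], the floor of an encoder $E:\mathcal U\to\mathbb R^q$ is

$$
\varepsilon_E^*:=\sup_{z\in E(\mathcal U)}\ \inf_{v\in L^2(\Omega)}\ \sup_{E(\kappa)=z}\|p(\kappa)-v\|_2 .
$$

It lies between $\frac12$ and $1$ times the supremum of $\|p(\kappa)-p(\kappa')\|_2$ over pairs with equal codes. Below, each integrand $F_i(x,\kappa)$ is Borel and is bounded by an integrable function of $x$.

- *Local encoders* have components $\int_{\omega_i}F_i(x,\kappa(x))\,dx$ with $\operatorname{diam}\omega_i\le C_0q^{-1/2}$, where $C_0\ge5$ is fixed. Examples are cell averages and stiffness matrices on quasi-uniform meshes.
- The *Fourier encoder* returns the coefficients of the three entries of $\kappa$ against $\cos(\pi k_1x_1)\cos(\pi k_2x_2)$, for $0\le k_1,k_2<\lfloor\sqrt{q/3}\rfloor$.
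- *Linear encoders* have the form $(\int_\Omega G_i:\kappa)_{i\le q}$ or $(\int_\Omega G_i:\log\kappa)_{i\le q}$, with arbitrary integrable matrix fields $G_i$.

Let $e_{\rm loc}(q)$, $e_{\rm F}(q)$, and $e_{\rm lin}(q)$ be the infima of the floors in these three families.

A *sequential architecture* computes

$$
z_i=\int_\Omega F_i\big(x,\kappa(x);z_1,\dots,z_{i-1}\big)\,dx\quad(1\le i\le q),\qquad \widehat p(x)=\mathcal D\big(x,\kappa(x),z\big).
\tag{2.2}
$$

The dependence on earlier integrals and the map $\mathcal D$ are unrestricted. Let $e_{\rm seq}(q)$ be the infimum of $\sup_{\mathcal U}\|p-\widehat p\|_2$ over these architectures. A Fourier neural operator has this form, with $q$ the total number of real Fourier coefficients over all channels and layers. So does an adaptive Galerkin method that evaluates $q$ integrals of the coefficient in total.

### 2.3. The rates

For $0<\alpha<1$, set

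$$
a_{\rm loc}(\alpha)=a_{\rm F}(\alpha):=\frac{s\alpha}2,\qquad
a_{\rm seq}(\alpha):=\frac{s\alpha}{2-s},\qquad
a_{\rm lin}(\alpha):=\min\Big\{\frac{s\alpha}2+\frac s4,\ \frac{s\alpha}{2-s}\Big\}.
$$

**Theorem 2.1 (Sharp encoding rates).** *Let $\bullet\in\{{\rm loc},{\rm F},{\rm lin},{\rm seq}\}$. As $q\to\infty$,*

$$
e_\bullet(q)=q^{-a_\bullet(1/K)+o(1)} .
$$

*The sequential rate is attained by a linear encoder followed by one correction layer with an exactly conservative flux. If $\mathcal U$ is restricted to scalar permeabilities, then*

$$
q^{-a_\bullet(\frac4\pi\arctan\frac1K)-o(1)}\le e_\bullet(q)\le q^{-a_\bullet(1/K)+o(1)} .
$$

For tensors, correction therefore improves on the best linear exponent exactly when

$$
K<\frac{2s}{2-s}.
$$

For scalar media of bounded variation, the theorem gives a strict improvement whenever $K\le3/2$. For a linear problem on a convex, centrally symmetric class such as $\mathcal U$, choosing linear measurements adaptively gains at most a factor of two [23]. The gain here comes from the nonlinearity of $\kappa\mapsto p$.

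## 3. Upper bounds

We begin with a stability estimate that detects cancellation. We then construct the encoder and the layer. Throughout this section, fix $m>K$ and let $m^*:=2m/(m-1)$, so that

$$
2<m^*<\frac{2K}{K-1},\qquad \frac1m+\frac2{m^*}=1,\qquad\frac1{2m}+\frac1{m^*}=\frac12 .
\tag{3.1}
$$

### 3.1. Stability

Let $\mathbb T=(\mathbb R/2\mathbb Z)^2$. The following form of the theorem of Astala, Iwaniec, and Saksman [2] is derived in Appendix A.

**Lemma 3.1 (Higher integrability).** *Let $\kappa$ be symmetric with $K^{-1}I\le\kappa\le KI$ on $\mathbb T$, and let $2\le t<2K/(K-1)$. If $w\in H^1(\mathbb T)$ solves $\nabla\cdot\kappa\nabla w=\nabla\cdot F$, then $\|\nabla w\|_t\le C(K,t)\|F\|_t$.*

We transfer our problem to $\mathbb T$ by reflection. Scalar functions are extended oddly in $x_1$ and evenly in $x_2$, and vector fields are extended like gradients of such functions. The diagonal entries of $\kappa$ are extended evenly in both variables, and the off-diagonal entry oddly in both. Weak equations on $H^1_D$ then hold on $\mathbb T$.

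Write $\delta_yv:=v(\cdot+y)-v$. Since $s\le1$, the extended coefficient satisfies $\|\delta_y\kappa\|_{L^1(\mathbb T)}\lesssim|y|^s$. For $g\in L^2(\Omega)$, the field $G=-\nabla\Delta_{\mathbb T}^{-1}g$ satisfies

$$
(g,v)=(G,\nabla v)\quad\forall v\in H^1_D,\qquad\|G\|_{H^1(\mathbb T)}\lesssim\|g\|_2 .
\tag{3.2}
$$

Let $Q_j$ denote averaging over the dyadic squares of side $2^{-j}$, and let $D_j:=Q_{j+1}-Q_j$. Jensen's inequality gives $\|v-Q_jv\|_t\lesssim\sup_{|y|_\infty\le2^{-j}}\|\delta_yv\|_t$. In particular, $\|\kappa-Q_j\kappa\|_1\lesssim2^{-js}$ on $\mathcal U$.

**Lemma 3.2 (Stability with cancellation).** *Let $\kappa,\kappa'\in\mathcal U$ have pressures $p,p'$, and set $b=\kappa'-\kappa$. Then*

$$
\|\nabla(p-p')\|_2\lesssim\|b\|_{2m},\qquad\|p-p'\|_2\lesssim\|b\|_m .
\tag{3.3}
$$

*If $m<2$ and $Q_Jb=0$, then for every $J'\ge J$,*

$$
\|p-p'\|_2\lesssim\|b-Q_{J'}b\|_m+\sum_{J\le j<J'}2^{-js(\frac1m-\frac12)}\|D_jb\|_2 .
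\tag{3.4}
$$

The first estimate in (3.3) is that of [5]. Translation estimates like those below are used for Beltrami equations in [8].

*Proof.* Lemma 3.1, applied to $p-(1-x_1)$, gives $\|\nabla p\|_{m^*}\lesssim1$. For $v\in H^1_D$,

$$
(\kappa'\nabla(p-p'),\nabla v)=(b\nabla p,\nabla v).
$$

The choice $v=p-p'$ and Hölder's inequality with (3.1) prove the first estimate.

Next let $\|g\|_2=1$, and let $v\in H^1_D$ solve $(\kappa'\nabla v,\nabla\varphi)=(g,\varphi)$ for all $\varphi\in H^1_D$. By (3.2), Sobolev embedding, and Lemma 3.1, $\|\nabla v\|_{m^*}\lesssim1$. Moreover,

$$
(p-p',g)=\int_\Omega b:H,\qquad H:=\nabla p\otimes\nabla v,\qquad\|H\|_{m^*/2}\lesssim1 .
\tag{3.5}
$$

This proves the second estimate.

Now suppose that $m<2$, so that $2m<m^*$. Set $\gamma=\frac1m-\frac12=\frac1{2m}-\frac1{m^*}$. On $\mathbb T$,

$$
\nabla\cdot\big(\kappa'(\cdot+y)\nabla\delta_yv\big)=\nabla\cdot\big(\delta_yG-(\delta_y\kappa')\nabla v\big).
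$$

Since $\kappa'$ is bounded, $\|\delta_y\kappa'\|_{1/\gamma}\lesssim|y|^{s\gamma}$. The Gagliardo–Nirenberg inequality gives $\|\delta_yG\|_{2m}\lesssim|y|^{1/m}$. Lemma 3.1 with $t=2m$ therefore yields $\|\delta_y\nabla v\|_{2m}\lesssim|y|^{s\gamma}$. The same argument, without $G$, applies to $\nabla p$.

By (3.1), $\|\delta_yH\|_2\lesssim|y|^{s\gamma}$, and hence $\|H-Q_jH\|_2\lesssim2^{-js\gamma}$. Insert $b=(b-Q_{J'}b)+\sum_{J\le j<J'}D_jb$ into (3.5). Since $\int D_jb:Q_jH=0$, we obtain (3.4). ∎

Suppose that $\kappa$ and $\kappa'$ have the same averages on a dyadic grid with $3\cdot4^J\le q<12\cdot4^J$. Then $\|b\|_1\lesssim q^{-s/2}$. By Jackson's theorem for the entrywise even extension of $b$, the same bound holds if they have the same Fourier code. Since $b$ is bounded, (3.3) gives

$$
e_{\rm loc}(q)+e_{\rm F}(q)\lesssim q^{-s/(2m)} .
\tag{3.6}
$$

### 3.2. A compressed encoder

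We use the theorem of Kashin and Garnaev–Gluskin [9, 14]. For $n<N$, there is an $n\times N$ matrix whose kernel vectors satisfy

$$
|\xi|_2\le C\big(\log(eN/n)/n\big)^{1/2}|\xi|_1 ,
\tag{3.7}
$$

with an absolute constant $C$. As in multiscale compressed sensing [7], we apply it level by level.

For $J\ge1$, put

$$
J':=\lceil2J/(2-s)\rceil\le2J,\qquad\eta_J:=2^{-2sJ/(2-s)}\simeq2^{-sJ'} .
$$

The linear encoder $E_J$ records $Q_J\kappa$. For each $J\le j<J'$, it also applies a matrix satisfying (3.7), with $n=4^J$, to the $4^{j+1}$ values of each entry of $D_j\kappa$. It has at most $3(J+1)4^J$ components.

**Theorem 3.3 (Floor of the compressed encoder).** *If $\kappa,\kappa'\in\mathcal U$ and $E_J(\kappa)=E_J(\kappa')$, then*

$$
\|\kappa-\kappa'\|_2^2\lesssim J^2\eta_J,\qquad\|p(\kappa)-p(\kappa')\|_2\lesssim J^2\,4^{-Ja_{\rm lin}(1/m)} .
\tag{3.8}
$$

*Proof.* Let $b=\kappa'-\kappa$, so that $Q_Jb=0$. Rescaling (3.7) gives

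$$
\|D_jb\|_2\lesssim J^{1/2}2^{j-J}\|D_jb\|_1\lesssim J^{1/2}2^{(1-s)j-J}\lesssim(J\eta_J)^{1/2},\qquad J\le j<J' .
$$

The remainder $b-Q_{J'}b$ is bounded and has $L^1$ norm $O(\eta_J)$. Orthogonality of the levels proves the first estimate.

If $m\ge2$, then $\|b\|_m\lesssim(J^2\eta_J)^{1/m}$. Since $\eta_J^{1/m}=4^{-Ja_{\rm seq}(1/m)}$, (3.3) proves the second estimate.

If $m<2$, we use (3.4). Its first term is $O(\eta_J^{1/m})$, and its $j$th summand is at most a constant times

$$
J^{1/2}\,2^{-J}\,2^{j(1-s/2-s/m)} .
$$

This expression is monotone in $j$. At $j=J$ it equals $J^{1/2}4^{-J(s/4+s/(2m))}$, and at $j=J'$ it is of order $J^{1/2}\eta_J^{1/m}$. There are at most $J$ summands, so the estimate follows. ∎

The floor also describes the limiting accuracy of a DetONet.

**Proposition 3.4 (Wide networks reach the floor).** *For a linear encoder $E$, the best worst-case error of the DetONets of [18] tends to $\varepsilon_E^*$ as the branch and trunk widths tend to infinity.*

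*Proof.* The error is never below $\varepsilon_E^*$. Fix $\epsilon>0$. For each code $z$, choose $v_z$ within $\varepsilon_E^*+\epsilon$ of every pressure in its fiber. The maps $E$ and $p$ are continuous on the compact set $\mathcal U$. Hence $v_z$ has error at most $\varepsilon_E^*+2\epsilon$ for all codes near $z$.

A finite smooth partition of unity and convexity of the norm give a decoder $\sum_i\chi_i(z)v_{z_i}$ with the same bound. Finite sums of $\mathrm{ReLU}^k$ neurons approximate each $\chi_i$ uniformly on $E(\mathcal U)$ and each $v_{z_i}$ in $L^2$. Quasi-uniform parameter sets become dense as the widths grow, so the fixed features of [18] suffice. ∎

### 3.3. The correction layer

From the code $z=E_J(\kappa)$, reconstruct the element $\widetilde\kappa$ of $\mathcal U$ with this code and least $L^2$ norm. Let $\widetilde p=p(\widetilde\kappa)$. Define $\mathcal S:L^2(\Omega)^2\to H^1_D$ by

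$$
(\widetilde\kappa\nabla\mathcal SF,\nabla v)=(F,\nabla v)\qquad\forall v\in H^1_D .
$$

Set $X_1\Phi:=\nabla\mathcal S\Phi$ and $X_2\Phi:=\nabla\mathcal S(\widetilde\kappa\Phi)-\Phi$. Let $W$ be spanned by the fields $X_1\Phi$ and $X_2\Phi$ with $\Phi=Q_J\Phi$. Then $\dim W\le4^{J+1}$, and all these objects depend only on $z$.

The *correction layer* reads the integrals $(\kappa\nabla\widetilde p,\mathbf w)$ for $\mathbf w$ in a basis of $W$. They determine the $L^2$ projection $\tau$ of $(\kappa-\widetilde\kappa)\nabla\widetilde p$ onto $W$. The layer returns

$$
\widehat p:=\widetilde p-\mathcal S\tau,\qquad\widehat{\mathbf u}:=-\widetilde\kappa\nabla\widehat p-\tau .
\tag{3.9}
$$

This is an adjoint correction in the spirit of [24], applied to the polarization field of [11].

**Theorem 3.5 (Conservation and error of the corrected prediction).** *For every $\kappa\in\mathcal U$, the flux $\widehat{\mathbf u}$ is divergence free and satisfies the no-flux condition. In particular, it is conservative on every element of every mesh. Moreover,*

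$$
\|p-\widehat p\|_2+\|\mathbf u-\widehat{\mathbf u}\|_{(H^1)'}\lesssim J^2\,4^{-Ja_{\rm seq}(1/m)} .
$$

*Proof.* For $v\in H^1_D$, the definition of $\mathcal S$ gives $(\widehat{\mathbf u},\nabla v)=-(\widetilde\kappa\nabla\widetilde p,\nabla v)=0$. This proves conservation.

Replacing $\tau$ by $\tau^*:=(\kappa-\widetilde\kappa)\nabla p$ in (3.9) produces the exact pair $(p,\mathbf u)$. Since $\nabla\mathcal S$ is self-adjoint,

$$
(\nabla(p-\widehat p),\Phi)=-(\tau^*-\tau,X_1\Phi),\qquad(\mathbf u-\widehat{\mathbf u},\Phi)=(\tau^*-\tau,X_2\Phi).
$$

Let $\tau_0=(\kappa-\widetilde\kappa)\nabla\widetilde p$ and $\epsilon=\|\kappa-\widetilde\kappa\|_{2m}$. Since $\tau_0-\tau\perp W$,

$$
(\tau^*-\tau,X_i\Phi)=\big((\kappa-\widetilde\kappa)\nabla(p-\widetilde p),X_i\Phi\big)+\big(\tau_0-\tau,X_i(\Phi-Q_J\Phi)\big).
$$

By Lemma 3.1, $X_i$ is bounded on $L^2$ and $L^{m^*}$. Using (3.1) and (3.3), we bound the first term by $C\epsilon^2\|\Phi\|_{H^1}$. Since $\|\tau_0-\tau\|_2\le\|\tau_0\|_2\lesssim\epsilon$, the second term is at most $C\epsilon2^{-J}\|\Phi\|_{H^1}$.

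By (3.8), $\epsilon\lesssim(J^2\eta_J)^{1/(2m)}$, and also $2^{-J}\le\eta_J^{1/(2m)}$. This proves the flux estimate. Taking $\Phi=G$ from (3.2) proves the pressure estimate. ∎

## 4. Lower bounds

We concentrate the flow in a small square and hide information there. Throughout this section, fix $1<K_0<K$ and set

$$
\alpha:=1/K_0\quad\text{for tensors},\qquad\alpha:=\tfrac4\pi\arctan(1/K_0)\quad\text{for scalars}.
$$

In both cases $0<\alpha<1$.

### 4.1. Concentrating the flow

We compare pressures through the conductance $\mathcal C(\kappa):=(\kappa\nabla p,\nabla p)$. Let $\Sigma:=\{x\in\Omega:x_1>3/4\}$ and $\|F\|_*:=\sup_{0\ne v\in H^1_D}(F,\nabla v)/\|\nabla v\|_2$.

**Lemma 4.1 (Conductance).** *There is $g_0\in L^2(\Sigma)$ such that $\mathcal C(\kappa)=\int_\Sigma g_0\,p(\kappa)$ whenever $\kappa=I$ on $\Sigma$. Moreover, let $\kappa_0$ and $\kappa=\kappa_0+bI$ belong to $\mathcal U$, and put $p_0=p(\kappa_0)$ and $w=p(\kappa)-p_0$. Then*

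$$
\mathcal C(\kappa)=\mathcal C(\kappa_0)+\int_\Omega b|\nabla p_0|^2-(\kappa\nabla w,\nabla w).
\tag{4.1}
$$

*The quantities $\|\nabla w\|_2$ and $(\kappa\nabla w,\nabla w)$ lie within a factor $K$ of $\|b\nabla p_0\|_*$ and $\|b\nabla p_0\|_*^2$, respectively.*

*Proof.* Choose a smooth $\chi(x_1)$ equal to $1$ for $x_1\le3/4$ and to $0$ near $x_1=1$. Since $p-\chi\in H^1_D$, we have $\mathcal C(\kappa)=(\kappa\nabla p,\nabla\chi)=-\int_\Sigma p\chi''$.

Identity (4.1) follows by expanding $(\kappa\nabla p_0,\nabla p_0)$ with $p_0=p-w$. The last assertions follow from $(\kappa\nabla w,\nabla v)=-(b\nabla p_0,\nabla v)$ for $v\in H^1_D$. ∎

**Lemma 4.2 (Concentrator).** *There is a square $D\subset(1/4,3/4)^2$ with the following property. Fix $\vartheta>0$. For every square $S\subset D$ of sufficiently small side $r$, there is a permeability $\kappa_0$ such that:*

1. *$K_0^{-1}I\le\kappa_0\le K_0I$, $[\kappa_0]_s\le\Lambda/2$, and $\kappa_0=I$ on $\Sigma$;*
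2. *$\kappa_0$ is a constant multiple of $I$ on $S$;*
3. *$|\nabla p(\kappa_0)+\lambda e_1|\le\vartheta\lambda$ on $S$, for some $\lambda\simeq r^{\alpha-1}$.*

All squares are parallel to the axes. We give the tensor construction here, based on the radial example of Meyers [22]. The scalar construction is in Appendix B.

*Proof for tensors.* Take $D=(7/16,9/16)^2$ and a fixed $R_0\le1/8$. Let $x^0$ be the center of $S$, and write $y=x-x^0$. On $r<|y|<R_0$, let $\kappa_0$ have radial eigenvalue $K_0$ and tangential eigenvalue $1/K_0$. Put $\kappa_0=I$ elsewhere. Its total variation is $O(R_0)$ uniformly in $r$, so the first property holds for small $R_0$.

The pressure is $1-x_1$ for $|y|\ge R_0$, and

$$
p_0=1-x^0_1-y_1\big(\max\{|y|,r\}/R_0\big)^{\alpha-1}\qquad\text{for }|y|<R_0 .
\tag{4.2}
$$

Indeed, $K_0\alpha^2=1/K_0$ gives the equation in the annulus, and $K_0\alpha=1$ matches the normal fluxes on both circles. The remaining properties hold with $\lambda=(r/R_0)^{\alpha-1}$. ∎

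### 4.2. Hidden microstructure

The Hobby–Rice theorem [13] states that, given $n$ integrable functions on an interval, some $\{\pm1\}$-valued step function with at most $n$ sign changes is orthogonal to all of them. We use it to make stripes across the flow indistinguishable from stripes along the flow.

**Lemma 4.3 (Indistinguishable media).** *Fix $A\ge1$. There are $\vartheta,\theta>0$ such that the following holds for $S$ and $\kappa_0$ as in Lemma 4.2. Suppose that $n\ge1$, $r^{2-s}n^{s/2}\le A$, and $G_1,\dots,G_n\in L^1(S)$. Then there are $\sigma_1,\sigma_2:S\to\{\pm1\}$, orthogonal to every $G_j$, such that the media $\kappa_i:=\kappa_0+\theta\sigma_i1_SI$ satisfy*

$$
\|p(\kappa_1)-p(\kappa_2)\|_{L^2(\Sigma)}\gtrsim r^{2\alpha},\qquad\|\nabla(p(\kappa_1)-p(\kappa_2))\|_2\gtrsim r^\alpha .
$$

*Their eigenvalues lie in a fixed compact subinterval of $(1/K,K)$, and $[\kappa_i]_s\le3\Lambda/4$.*

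*Proof.* Add $G_0:=|\nabla p_0|^2$ to the list. For an integer $M\ge2$ chosen below, divide $S$ into $N^2$ square cells of side $\ell=r/N$, where $N=\lceil M\sqrt{n+1}\rceil$. In each cell, let $\pi_1$ be $1$ on the left half and $-1$ on the right half. Let $\pi_2$ alternate between $\pm1$ on $2M$ horizontal stripes of equal height.

Arrange the cells side by side in one row. Apply the Hobby–Rice theorem to the vertical integrals of $\pi_iG_j$, $0\le j\le n$. Multiplying $\pi_i$ by the resulting sign function gives $\sigma_i$ with $\int_S\sigma_iG_j=0$ for all $j$. On all but a fraction $M^{-2}$ of the cells, $\sigma_i=\pm\pi_i$. Call these cells intact, and extend $\sigma_i$ by zero outside $S$.

We claim that, with absolute constants,

$$
\|\sigma_1e_1\|_*\ge c_1r,\qquad\|\sigma_2e_1\|_*\le C_2M^{-1/2}r .
\tag{4.3}
$$

For the first inequality, fix $0\le\varphi\in C_c^\infty((0,1)^2)$ that is positive at the center. On each intact cell, let $v$ be a translate of $\pm\ell\varphi(\cdot/\ell)$, with the sign of $\sigma_1/\pi_1$. Let $v=0$ elsewhere. Each intact cell contributes $2\ell^2\int_0^1\varphi(\frac12,t)\,dt$ to $(\sigma_1e_1,\nabla v)$, whereas $\|\nabla v\|_2\le Cr$.

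For the second inequality, define $\psi=\chi(x_1)\int_0^{x_2}\sigma_2$ in local coordinates on each intact cell, and $\psi=0$ elsewhere. Here $\chi$ rises linearly from $0$ to $1$ within distance $\ell/M$ of each vertical side. The function $\psi$ vanishes on all cell boundaries, so $(\partial_2\psi,-\partial_1\psi)$ is orthogonal to gradients. This field is bounded by $2$, and it equals $\sigma_2e_1$ outside a set of area $O(r^2/M)$. This proves (4.3).

Let $N_i:=\|\theta\sigma_i\nabla p_0\|_*$. By Lemma 4.2, $N_i$ differs from $\theta\lambda\|\sigma_ie_1\|_*$ by at most $\theta\lambda\vartheta r$. Fix $M$ large and $\vartheta$ small, depending only on $K$, so that

$$
N_1\ge\tfrac12c_1\theta\lambda r,\qquad N_2\le N_1/(2K^2).
$$

Since $\mathrm{TV}(\sigma_i)\lesssim r^2/\ell$, (2.1) gives $[\sigma_i]_s\lesssim r^{2-s}N^s\lesssim A$. A sufficiently small fixed $\theta$ therefore ensures the last assertion of the lemma.

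The linear term in (4.1) vanishes because $\sigma_i\perp G_0$. Lemma 4.1 now yields

$$
\mathcal C(\kappa_2)-\mathcal C(\kappa_1)\ge N_1^2/K-KN_2^2\gtrsim r^{2\alpha},\qquad
\|\nabla(p(\kappa_1)-p(\kappa_2))\|_2\ge N_1/K-KN_2\gtrsim r^\alpha .
$$

The first part of Lemma 4.1 converts the conductance gap into the pressure gap on $\Sigma$. ∎

**Theorem 4.4 (Sequential, local, and Fourier lower bounds).** *For large $q$,*

$$
e_{\rm seq}(q)\gtrsim q^{-s\alpha/(2-s)},\qquad\min\{e_{\rm loc}(q),e_{\rm F}(q)\}\gtrsim q^{-s\alpha/2}.
$$

*Proof.* *Sequential architectures.* Take $n=q$ and $r=q^{-s/(2(2-s))}$, so that $r^{2-s}n^{s/2}=1$. Fix $S$, $\kappa_0$, and $\theta$ accordingly. Given an architecture (2.2), define recursively

$$
F_j^\pm(x):=F_j\big(x,\kappa_0(x)\pm\theta1_S(x)I;z_1,\dots,z_{j-1}\big),\qquad z_j:=\frac12\int_\Omega(F_j^++F_j^-).
$$

Apply Lemma 4.3 with $G_j=F_j^+-F_j^-$. By induction on $j$, the $j$th integral computed for $\kappa_i$ is $z_j+\frac12\int_S\sigma_iG_j=z_j$. Both media equal $I$ on $\Sigma$, so their predictions agree there. One of the two errors is therefore at least $cr^{2\alpha}$.

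*Local encoders.* Tile $D$ by squares of side $r\simeq q^{-s/4}$. For large $q$, each $\omega_j$ meets at most four tiles. Some tile $S$ thus meets at most $n\simeq qr^2$ of these sets, and

$$
r^{2-s}n^{s/2}\simeq r^2q^{s/2}\simeq1 .
$$

Apply Lemma 4.3 to the corresponding functions $1_{\omega_j}(F_j^+-F_j^-)$. The two media have the same code, and their pressures differ by at least $cr^{2\alpha}\simeq q^{-s\alpha/2}$.

*The Fourier encoder.* Keep $r\simeq q^{-s/4}$ and let $k=\lceil18r\sqrt q\rceil\gtrsim q^{1/4}$. Apply Lemma 4.3 to the $O(qr^2)$ monomials of degree less than $k$. On $S$, each retained cosine differs from its Taylor polynomial by at most $(\pi r\sqrt q)^k/k!\le2^{-k}$.

Hence the projection of $\kappa_2-\kappa_1$ onto the retained modes decays in $C^1$ faster than any power of $q$. Add this projection to $\kappa_1$. The resulting medium lies in $\mathcal U$ and has the code of $\kappa_2$. By (3.3), the change in its pressure is negligible. ∎

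### 4.3. An obstruction specific to linear encoders

A linear encoder also misses perturbations of small amplitude that are spread over $D$. Their effect is largest when the background oscillates in step with them. We arrange this using the neutral coated disks of Hashin and Shtrikman [11].

**Theorem 4.5 (Linear lower bound).** *For large $q$, we have $e_{\rm lin}(q)\gtrsim q^{-s/4-s\alpha/2}$.*

*Proof.* Let $L$ be the linear map that the encoder applies to $\kappa$ or to $\log\kappa$. Divide $D$ dyadically into $n\in[2q,8q)$ cells $Q$ of side $h$. Group them into dyadic blocks of side $r\simeq h^{s/2}\simeq q^{-s/4}$, each with $\nu=r^2/h^2$ cells. Let $\psi_Q$ be the indicator of the disk of radius $h/20$ about the center $x_Q$ of $Q$. The constant $\theta>0$ below is small and fixed.

*Step 1: an invisible perturbation.* Let $P$ be the orthogonal projection of $\mathbb R^n$ onto the kernel of $\xi\mapsto L(\sum_Q\xi_Q\psi_QI)$. Since $\operatorname{tr}P\ge n/2$, some block $S$ satisfies $\sum_{Q\subset S}P_{QQ}\ge\nu/2$.

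Let $\sigma$ have independent random signs on the cells of $S$ and vanish elsewhere. The variable $\sigma\cdot P\sigma\in[0,\nu]$ has mean at least $\nu/2$, so it is at least $\nu/4$ with probability at least $1/3$. The rows of $P$ have norm at most one. By Hoeffding's inequality, $|P\sigma|_\infty\le\sqrt{2\log(8n)}$ with probability at least $3/4$.

Choose $\sigma$ with both properties. For one of the vectors $\xi=\pm P\sigma$, the set $T:=\{Q\subset S:\xi_Q>0\}$ satisfies

$$
\sum_{Q\in T}\xi_Q\ge\nu/8 .
\tag{4.4}
$$

Put $b:=\theta r\sum_Q\xi_Q\psi_Q$. Since $|\xi|_1\le\sqrt{n\nu}$, we have $\|b\|_1\lesssim\theta r^2$ and $\mathrm{TV}(b)\lesssim\theta r^2/h$. By (2.1),

$$
L(bI)=0,\qquad[b]_s\lesssim\theta,\qquad\|b\|_\infty\lesssim r\sqrt{\log q}.
\tag{4.5}
$$

*Step 2: two backgrounds.* In the complex $\zeta$-plane, consider the following conductivity and potential:

$$
(k,U)=\begin{cases}
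\Big(\dfrac{1-5\theta}{(1-2\theta)(1+3\theta)},\ (1+3\theta)\operatorname{Re}\zeta\Big),&|\zeta|<\frac12,\\[2mm]
\Big(\dfrac1{1-2\theta},\ (1-\theta+\theta|\zeta|^{-2})\operatorname{Re}\zeta\Big),&\frac12<|\zeta|<1,\\[2mm]
(1,\ \operatorname{Re}\zeta),&|\zeta|>1 .
\end{cases}
$$

The potential is harmonic in each region. Its values and normal fluxes match on both circles, so $\nabla\cdot k\nabla U=0$.

Take $\kappa_0$ from Lemma 4.2 for the block $S$, with $\vartheta=1/10$. There is a holomorphic $\Phi$ on $S$ with $\operatorname{Re}\Phi=-p_0/\lambda$. Since $|\Phi'-1|\le1/10$ and $S$ is convex, $\Phi$ changes distances by factors between $9/10$ and $11/10$.

For $Q\in T$, put $\zeta_Q:=4(\Phi-\Phi(x_Q))/h$. The set $\{|\zeta_Q|\le1\}$ lies in the interior of $Q$, and $|\zeta_Q|<1/2$ on the support of $\psi_Q$. Define $\kappa_1:=k(\zeta_Q)\kappa_0$ on each $Q\in T$, and $\kappa_1:=\kappa_0$ elsewhere.

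By conformal invariance, the pressure $p_1$ equals $p_0(x_Q)-\frac{\lambda h}4U(\zeta_Q)$ on each $Q\in T$, and it equals $p_0$ elsewhere. In particular,

$$
\nabla p_1=(1+3\theta)\nabla p_0\qquad\text{on }\operatorname{supp}\psi_Q,\quad Q\in T .
\tag{4.6}
$$

The new interfaces have total length $O(\nu h)$, so $[\kappa_1-\kappa_0]_s\lesssim\theta r^2h^{-s}\lesssim\theta$.

*Step 3: comparison.* For $i=0,1$, set $\kappa_i^\pm:=\kappa_i\pm bI$ if the encoder acts on $\kappa$. Set $\kappa_i^\pm:=e^{\pm b}\kappa_i$ if it acts on $\log\kappa$. By (4.5), these four media belong to $\mathcal U$ for small $\theta$ and large $q$. For each $i$, the media $\kappa_i^+$ and $\kappa_i^-$ have the same code.

By the Lax–Milgram lemma, $\mathcal C$ has a bounded holomorphic extension to a complex $L^\infty$ neighborhood of $\mathcal U$ of fixed radius. Taylor expansion and (4.1) give

$$
\mathcal C(\kappa_i^+)-\mathcal C(\kappa_i^-)=2I_i+O(\|b\|_\infty^3).
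$$

Here $I_i=\int b|\nabla p_i|^2$ in the first case, and $I_i=\int b\,\kappa_i\nabla p_i\cdot\nabla p_i$ in the second.

The integrands of $I_1$ and $I_0$ differ only on the disks in (4.6). There they are positive, and their ratio is $(1+3\theta)^2$ or $1-15\theta^2/(1-2\theta)$, respectively. Neither ratio equals one. By (4.4),

$$
|I_1-I_0|\gtrsim r\,\nu h^2\lambda^2\simeq r^{1+2\alpha}.
$$

The remainder is $O(r^3\log^{3/2}q)$, which is of smaller order because $\alpha<1$. For at least one $i$, the conductances of $\kappa_i^\pm$ therefore differ by at least $cr^{1+2\alpha}$. Lemma 4.1 gives a pressure gap of the same order. ∎

*Proof of Theorem 2.1.* For the upper bounds, use (3.6) and Theorems 3.3 and 3.5. In the latter two, choose $J$ maximal with $(3J+7)4^J\le q$. Then let $m\downarrow K$. These bounds also apply to the scalar subclass.

For the lower bounds, use Theorems 4.4 and 4.5 together with $e_{\rm lin}\ge e_{\rm seq}$, and let $K_0\uparrow K$. All the perturbations keep a scalar medium scalar. ∎

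**Remark 4.6 (Layers on a fixed mesh).** The pairs used for local encoders, linear encoders, and sequential architectures agree outside $D$. We may shrink $D$ so that it lies inside one element of any fixed mesh. A layer that reads $\kappa$ only on the edges of that mesh, as in [18], therefore improves none of these exponents.

**Remark 4.7 (The floor in $H^1$).** By (3.3), (3.8), and the gradient bound in Lemma 4.3, the $H^1$ floors for tensors have exponent $\frac{s}{4K}$ for local and Fourier encoders. For the best linear encoder the exponent is $\frac{s}{2(2-s)K}$.

### 4.4. Random inputs

The deterioration with the contrast persists when the error is averaged and the encoder is tailored to the input distribution, as in principal component analysis.

**Proposition 4.8 (Mean-square floor).** *Let $K>2/s$ and $\epsilon>0$. There are a probability measure $\mu$ on $\mathcal U$ and $c>0$ such that*

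$$
\Big(\int\|p(\kappa)-g(E(\kappa))\|_2^2\,d\mu\Big)^{1/2}\ge c\,q^{-\frac2{(2-s)K}-\epsilon}
$$

*for every $q$, every encoder $E:\mathcal U\to\mathbb R^q$ linear in $\kappa$, and every measurable decoder $g$.*

*Proof.* Use the tensor concentrator with $2\alpha<s$. For small $r$, center squares $S_1,\dots,S_n$ of side $r$ on a uniform grid in $D$, with $n\simeq r^{s-2}$. Draw an index $i$ uniformly. Independently, draw independent $\xi_1,\dots,\xi_n$ with density $f(t)=\cos^2(\pi t/2)$ on $[-1,1]$. Let $\mu_r$ be the law of

$$
\kappa=\kappa_0^{(i)}+\theta\sum_j\xi_j1_{S_j}I ,
$$

where $\kappa_0^{(i)}$ is the concentrator for $S_i$. By (2.1), $\kappa\in\mathcal U$ for small $\theta$.

Formula (4.2) gives $|\nabla p_0|^2\lesssim|x-x^0|^{2\alpha-2}$, which is integrable. Comparing the grid sum with an integral yields $\sum_{j\ne i}\int_{S_j}|\nabla p_0|^2\lesssim nr^2\simeq r^s$. Hence Lemma 4.1 implies

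$$
\big|\mathcal C(\kappa)-\mathcal C(\kappa_0^{(i)})-\theta\lambda^2r^2\xi_i\big|\le K\theta^2\lambda^2r^2+Cr^s .
\tag{4.7}
$$

For each $i$, the code is a fixed translate of $B\xi$, where the $q\times n$ matrix $B$ does not depend on $i$. Let $P$ be the orthogonal projection onto $\ker B$, and let $\widehat\xi=\mathbb E[\xi\mid B\xi]$.

We use the van Trees argument [10]. Put $\varsigma_j=-f'(\xi_j)/f(\xi_j)$. Integration by parts along $\ker B$ gives $\mathbb E[(\xi-\widehat\xi)\cdot P\varsigma]=\operatorname{tr}P$. Also $\mathbb E|P\varsigma|^2=\pi^2\operatorname{tr}P$. If $n\ge2q$, the Cauchy–Schwarz inequality yields $n^{-1}\mathbb E|\xi-\widehat\xi|^2\ge1/(2\pi^2)$.

Suppose that a decoder has root-mean-square error $e$ under $\mu_r$. By Lemma 4.1 and (4.7), it provides for each $i$ an estimate of $\xi_i$ from $B\xi$. The conditional mean is the best such estimate, so

$$
(2\pi^2)^{-1/2}\le K\theta+C_\theta\big(r^{s-2\alpha}+r^{-2\alpha}e\big).
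$$

Fixing $\theta$ small gives $e\gtrsim r^{2\alpha}$ for all small $r$ with $n\ge2q$.

Finally, mix the measures $\mu_{2^{-j}}$, $j\ge j_0$, with weights proportional to $j^{-2}$. The component with $n\simeq q$ gives the lower bound $c\,q^{-2\alpha/(2-s)}/\log(2q)$. Choosing $K_0$ close to $K$ proves the claim. ∎

## 5. Conclusion

For discontinuous permeability tensors in the plane, the exponent of the encoding floor is determined by the regularity of the medium, its contrast, and the way it is read. Compressed encoders improve on grids and Fourier modes at every contrast. When $K<2s/(2-s)$, one conservative correction layer improves the exponent again. Further layers cannot improve it.

These results count the integrals read from the input. They do not bound the cost of decoding or training, and the decoder of Section 3.3 involves elliptic solves for the reconstructed medium. Architectures with nonlocal operations of infinite rank, such as softmax attention over the continuum, lie outside (2.2). We have not determined the exact exponents for scalar media, for mean-square errors, or in three dimensions.

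## Appendix A. Proof of Lemma 3.1

Let $\mathcal B$ be the Beurling transform. The theorem in [2] states the following. If $|\mu|+|\nu|\le k<1$ almost everywhere, then the map $\omega\mapsto\omega-\mu\mathcal B\omega-\nu\overline{\mathcal B\omega}$ is invertible on $L^t(\mathbb C)$ for $1+k<t<1+1/k$. The norm of its inverse is bounded in terms of $k$ and $t$.

First suppose that the equation holds on $\mathbb R^2$, with $w$, $F$, and $\kappa-I$ compactly supported. The field $\mathbf j=\kappa\nabla w-F$ is divergence free. Identify $\mathbb R^2$ with $\mathbb C$, and put $\mathcal T\omega:=-\overline{\mathcal B\omega}$. This operator fixes divergence-free fields and reverses gradients. Hence $\omega:=\mathbf j-\nabla w$ satisfies

$$
\omega-\beta\,\mathcal T\omega=(\beta-I)F,\qquad\beta:=(\kappa-I)(\kappa+I)^{-1},\qquad|\beta|\le k:=\frac{K-1}{K+1}.
$$

Since $1+1/k=2K/(K-1)$, the cited theorem gives a solution with $L^t$ norm at most $C\|F\|_t$. That solution has compact support, so uniqueness in $L^2$ identifies it with $\omega$. As $2\nabla w=\mathcal T\omega-\omega$, the estimate follows.

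For the periodic problem, normalize $w$ to have mean zero. Let $\chi$ be a smooth cutoff equal to one on a period cell. Then

$$
\nabla\cdot\kappa\nabla(\chi w)=\nabla\cdot(\chi F+w\kappa\nabla\chi)+(\kappa\nabla w-F)\cdot\nabla\chi .
$$

The last term has integral zero and $L^2$ norm at most $C\|F\|_2$. It is therefore the divergence of a field in $H_0^1$ of a fixed disk, with norm at most $C\|F\|_2$. By Sobolev embedding, this field and $w\kappa\nabla\chi$ have $L^t$ norms at most $C\|F\|_t$. Set $\kappa=I$ outside the disk and apply the planar estimate. ∎

## Appendix B. Proof of Lemma 4.2 for scalar permeabilities

We use the checkerboard singularity of Kellogg [15]. Let $x^0$ be near $x^c=(\frac12,\frac12)$, and let $(\rho,\phi)$ be polar coordinates for $y=x-x^0$. For $\rho<R_0$, put $\kappa_0=a(\phi)$, where $a=K_0$ on $|y_1|>|y_2|$ and $a=1/K_0$ otherwise. Put $\kappa_0=1$ outside this disk. The total variation is $O(R_0)$, so the first property holds for a small fixed $R_0$.

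Consider the periodic eigenproblem $-(a\Theta')'=\nu^2a\Theta$. By symmetry, it splits into four problems on $(0,\pi/2)$.

- Equal boundary conditions at the two ends give $\nu\in2\mathbb Z$.
- A Neumann condition at $0$ and a Dirichlet condition at $\pi/2$ give $\tan^2(\nu\pi/4)=K_0^{-2}$.
- The opposite pair gives $\tan^2(\nu\pi/4)=K_0^2$.

Thus the least positive exponent is $\alpha$, it is simple, and all other positive exponents exceed one. Its eigenfunction $\Theta$ equals $\cos\alpha\phi$ for $|\phi|<\pi/4$ and has the sign of $y_1$.

Separation of variables and orthogonality in $L^2(a\,d\phi)$ give

$$
p_0=\text{const}-c(x^0)\rho^\alpha\Theta(\phi)+v,\qquad\|v\|_{L^2(|y|<t)}\lesssim t^2\quad(t\le R_0),
$$

uniformly in $x^0$. The coefficient $c(x^0)$ is a fixed positive multiple of $-\int_{|y|<R_0}(p_0-\frac12)a\Theta\,dy$. By (3.3), it is continuous in $x^0$.

When $x^0=x^c$, the function $p_0-\frac12$ is odd in $y_1$. By the strong maximum principle it has the sign of $-y_1$. Hence $c(x^c)>0$, and $c(x^0)\simeq1$ on a neighborhood of $x^c$. Choose $D$ compactly inside this neighborhood.

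Given $S\subset D$, place $x^0$ at distance $Mr$ to the left of its center, where $M$ is large and fixed. Then $\kappa_0=K_0$ on $S$, and

$$
\nabla(\rho^\alpha\cos\alpha\phi)=\alpha(Mr)^{\alpha-1}\big(e_1+O(1/M)\big)\qquad\text{on }S .
$$

The remainder $v$ is harmonic in the sector $|\phi|<\pi/4$, so interior estimates give $|\nabla v|\lesssim1$ on $S$. Set $\lambda=c(x^0)\alpha(Mr)^{\alpha-1}$, which tends to infinity as $r\to0$. Taking first $M$ large and then $r$ small proves the third property. ∎
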